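# A Short Proof of Weak Convergence for the Local Linear Error Process Indexed by Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristóbal and Alcalá (1998) proved that the normalized error of the multivariate local linear estimator at a point, with bandwidth $n^{-1/(d+4)}H$ and $H$ in a compact set of nonsingular matrices, converges weakly to a Gaussian process. We give a short, self-contained proof. Tightness is reduced to a second moment computation by two elementary inequalities, each proved in one paragraph. No $U$-statistics, chaining or empirical process theorems are used. The proof covers independent, identically distributed data under assumptions weaker than the original ones: a compactly supported Lipschitz kernel, a design density positive and continuous at the point, a second order expansion of the regression function, a conditional variance continuous at the point, and a locally bounded conditional third moment.

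*AMS subject classifications:* primary 62G08; secondary 62G20, 60F17.

*Key words and phrases:* bandwidth matrix; error process; Hölder norm; local linear smoother; tightness; weak convergence.

## 1. INTRODUCTION

The smoothing parameters of a nonparametric regression estimator are usually computed from the sample, so limit theorems for deterministic bandwidths do not apply directly. One remedy is to treat the estimation error as a random function of the bandwidth and to find the limit of that function.

Consider independent observations $(X_i,Y_i)$, $i=1,\dots,n$, distributed as $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, and put $m(\cdot)=\mathrm E(Y\mid X=\cdot)$ and $\sigma^2(\cdot)=\operatorname{Var}(Y\mid X=\cdot)$. Fix a point $\mathbf x$, a kernel $K\ge0$ and a compact set $\mathfrak H$ of nonsingular $d\times d$ matrices, and let $h=n^{-1/(d+4)}$. The local linear estimator $\hat m_n(H)$ with bandwidth matrix $hH$ is the value of $\alpha$ at the minimum over $(\alpha,\beta)$ of

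$$\sum_{i=1}^n\{Y_i-\alpha-\beta^T(X_i-\mathbf x)\}^2\,K\big((hH)^{-1}(X_i-\mathbf x)\big).\tag{1.1}$$

We omit the usual factor $\det(hH)^{-1}$, which cancels from the normal equations. The error process is

$$R_n(H)=n^{2/(d+4)}\{\hat m_n(H)-m(\mathbf x)\},\qquad H\in\mathfrak H.$$

Our purpose is to give a simple proof of its weak convergence, which is the main theorem of Cristóbal and Alcalá [4, Theorem 3.1].

Bandwidth processes were studied earlier by Abramson [1] and Krieger and Pickands [10] for densities, by Mack and Müller [11] for regression with a scalar bandwidth, and by Müller and Prewitt [13] with a vector of bandwidths. The proof in [4] for full matrices writes the estimator as a ratio of two $U$-statistics of order $d+1$. It then uses expansions of random determinants, Hájek projections, matrix differentials, moments of order $2d^2$ and the Bickel–Wichura tightness criterion.

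We start instead from the normal equations, as in Ruppert and Wand [14], so that only sums of independent terms appear. The difficulty is their tightness. For $d=1$, Martins-Filho and Saraiva [12] bound a Hölder constant by the $L^2$ norm of the derivative in the bandwidth. Theirs is the closest argument we know for this estimator, but that bound fails when the index has more than one dimension. For general $d$, one could quote a bracketing central limit theorem (van der Vaart [15, Theorem 19.28]), which leaves the work to the chaining argument behind it. One could also quote Rosenthal's inequality and Kolmogorov's criterion, using moments of order greater than $d^2$.

Here a single second moment bound, Lemma 3.1, replaces these tools. It gives both the tightness of the random part and the uniform convergence of the design matrix, on any compact $\mathfrak H$. It is proved in full from the triangle inequality, Hölder's inequality and Taylor's formula.

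The ideas behind that bound are classical. Zinn [16] showed that the central limit theorem of Jain and Marcus [9] for Lipschitz processes can be reached through a second moment ("type 2") inequality. Our Lemma 4.1 is a case of the fractional Sobolev embedding (Garsia, Rodemich and Rumsey [7]; Di Nezza, Palatucci and Valdinoci [5, Theorem 8.2]), which we prove by the familiar device of absorbing a term into the left side. For uses of such embeddings with random functions, see Heinkel [8] and Andreev and Lang [2]. Lemma 4.2, its proof and its use for independent sums follow Dümbgen, van de Geer, Veraar and Wellner [6, Lemma 2.4 and Corollary 2.8], who credit Nemirovski and Pinelis. Our contribution is to combine these ideas into a short and complete proof of the theorem.

Section 2 gives the representation of the error and the assumptions. Section 3 states the theorem and the second moment bound. The proofs are in Section 4.

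## 2. REPRESENTATION OF THE ERROR IN LOCAL LINEAR ESTIMATION

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Suppose that $K$ has compact support and that $m$ has gradient $D_m(\mathbf x)$ at $\mathbf x$. Since $\mathfrak H$ is compact, we can fix

- a number $r$ such that $K(H^{-1}u)=0$ whenever $H\in\mathfrak H$ and $|u|>r$;
- a closed ball $Q$, centered at $0$ in the space of all $d\times d$ matrices, that contains $H^{-1}$ for every $H\in\mathfrak H$.

Put

$$U_i=\frac{X_i-\mathbf x}{h},\qquad \eta_i=Y_i-m(\mathbf x)-D_m(\mathbf x)^T(X_i-\mathbf x),\qquad z(u)=\begin{bmatrix}1\\u\end{bmatrix}\mathbf 1\{|u|\le r\},$$

and, for $\theta\in Q$,

$$S_n(\theta)=h^4\sum_{i=1}^nK(\theta U_i)\,z(U_i)z(U_i)^T,\qquad T_n(\theta)=h^2\sum_{i=1}^nK(\theta U_i)\,z(U_i)\,\eta_i .$$

Let $\mathbf e_1$ be the first coordinate vector of $\mathbb R^{d+1}$.

**Lemma 2.1.** *If $H\in\mathfrak H$ and $S_n(H^{-1})$ is nonsingular, then (1.1) has a unique minimizer, and*

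$$R_n(H)=\mathbf e_1^T\,S_n(H^{-1})^{-1}\,T_n(H^{-1}).\tag{2.1}$$

If $S_n(H^{-1})$ is singular for some $H\in\mathfrak H$, we set $R_n\equiv0$. We shall see that the probability of this event tends to zero, so the convention is immaterial.

The assumptions are as follows. On the kernel:

**(K)** $K$ is a compactly supported Lipschitz probability density, with $\int uK(u)\,du=0$ and $\int uu^TK(u)\,du=\mu_2I_d$. Necessarily $\mu_2>0$.

On the design density:

**(F)** $f$ is continuous at $\mathbf x$ and $f(\mathbf x)>0$.

On the response:

**(M.1)** For a symmetric matrix $\mathscr H_m(\mathbf x)$, as $v\to0$,
$$m(\mathbf x+v)=m(\mathbf x)+D_m(\mathbf x)^Tv+\tfrac12v^T\mathscr H_m(\mathbf x)v+o(|v|^2).$$

**(M.2)** $\sigma^2$ is continuous at $\mathbf x$, and $\mathrm E(|Y|^3\mid X=\cdot)$ is bounded near $\mathbf x$.

*Note.* These conditions follow from the hypotheses (W.1)–(W.3), (D.1)–(D.2) and (R.1)–(R.4) of [4].

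(i) The kernel there is a symmetric, compactly supported density with covariance $\mu_2I_d$ and bounded first partial derivatives. The mean value theorem, applied one coordinate at a time, shows that it is Lipschitz.

(ii) Condition (F) is part of (D.1).

(iii) By (R.3), the second partial derivatives of $m$ exist near $\mathbf x$ and are continuous at $\mathbf x$. Hence the gradient is continuous near $\mathbf x$ and differentiable at $\mathbf x$. Integrating it along segments gives (M.1), with $\mathscr H_m(\mathbf x)$ the Hessian.

(iv) By (R.2) and (R.4), $f(\cdot)\,\mathrm E(|Y|^k\mid X=\cdot)$ is continuous at $\mathbf x$ for $k=2,3$. Division by $f$ and the continuity of $m$ give (M.2).

## 3. WEAK CONVERGENCE OF THE ERROR PROCESS

Spaces $\mathscr C(\cdot)$ of continuous scalar, vector or matrix functions carry the supremum norm, and $\Rightarrow$ denotes weak convergence.

**Theorem 3.1.** *Under* (K), (F), (M.1) *and* (M.2), *$R_n\Rightarrow R$ in $\mathscr C(\mathfrak H)$, where $R$ is a continuous Gaussian process with*

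$$\mathrm E R(H)=\frac{\mu_2}{2}\operatorname{trace}\{H^T\mathscr H_m(\mathbf x)H\},$$

$$\operatorname{Cov}(R(A),R(B))=\frac{\sigma^2(\mathbf x)}{f(\mathbf x)\,|\det A\,\det B|}\int K(A^{-1}u)K(B^{-1}u)\,du .$$

By the preceding note, this contains Theorem 3.1 of [4]. The formulas printed there correspond to the normalization $\mu_2=1$ and to bandwidth matrices with positive determinant. The consequence for data-driven bandwidths follows as well.

**Corollary 3.1.** *Under the same assumptions, let $\hat H_n$ be random elements of $\mathfrak H$ that converge in probability to a fixed $H^*\in\mathfrak H$. Then $R_n(\hat H_n)-R_n(H^*)\to0$ in probability, and $R_n(\hat H_n)\Rightarrow R(H^*)$.*

### A Second Moment Bound in Hölder Norm

For $g:Q\to\mathbb R$, define

$$[g]=\sup_{s\ne t}\frac{|g(s)-g(t)|}{|s-t|^{1/2}},\qquad \|g\|_*=\sup_Q|g|+[g].$$

Every entry of $S_n-\mathrm ES_n$ and of $T_n-\mathrm ET_n$ has the form treated in the next lemma.

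**Lemma 3.1.** *Assume* (K). *Let $(w_i,U_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathbb R\times\mathbb R^d$, with $\mathrm Ew_1^2<\infty$ and with $w_i=0$ when $|U_i|>r$. Put*

$$G(\theta)=\sum_{i=1}^n\{w_iK(\theta U_i)-\mathrm E\,w_iK(\theta U_i)\},\qquad\theta\in Q.$$

*Then*

$$\mathrm E\|G\|_*^2\le C\,n\,\mathrm Ew_1^2,$$

*where $C$ depends only on $d$, $K$, $Q$ and $r$.*

## 4. AUXILIARY INEQUALITIES AND PROOFS

Besides the Arzelà–Ascoli theorem, Slutsky's lemma and the continuous mapping theorem, we use two basic facts about weak convergence (see Billingsley [3]).

- *Lyapunov's theorem.* Row sums of independent centered random vectors converge in law to $\mathscr N(0,\Sigma)$ if their covariance matrices tend to $\Sigma$ and the sum of the third absolute moments of the terms tends to zero.
- *Prokhorov's criterion.* A tight sequence in $\mathscr C(Q)$ whose finite-dimensional distributions converge has a weak limit in $\mathscr C(Q)$ with those limiting distributions.

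### Two Deterministic Inequalities

Let $\ell$ be the diameter of $Q$ and $\lambda$ the uniform probability measure on $Q\times Q$. Set $p=4d^2$, and let $\|\cdot\|_p$ be the norm of $L^p(\lambda)$. For $g:Q\to\mathbb R$, write

$$\Delta g(s,t)=\frac{g(s)-g(t)}{|s-t|}\quad(s\ne t),\qquad\Delta g(s,s)=0.$$

**Lemma 4.1.** *Every Lipschitz function $g$ on $Q$ satisfies $[g]\le16\,\ell^{1/2}\|\Delta g\|_p$.*

*Proof.* Take $s\ne t$ in $Q$, and put $\delta=|s-t|$ and $\varepsilon=\delta/(16\ell)$. By convexity, the sets $s+\varepsilon(Q-s)$ and $t+\varepsilon(Q-t)$ lie in $Q$. Their product has $\lambda$-measure $\varepsilon^{2d^2}=\varepsilon^{p/2}$, so it contains a pair $(s',t')$ with $|\Delta g(s',t')|\le\varepsilon^{-1/2}\|\Delta g\|_p$. Both $|s-s'|$ and $|t-t'|$ are at most $\delta/16$, and $|s'-t'|\le2\delta$. Passing from $s$ to $t$ through $s'$ and $t'$, we get

$$|g(s)-g(t)|\le2[g]\Big(\frac{\delta}{16}\Big)^{1/2}+2\delta\,\varepsilon^{-1/2}\|\Delta g\|_p=\delta^{1/2}\Big(\frac12[g]+8\,\ell^{1/2}\|\Delta g\|_p\Big).$$

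Divide by $\delta^{1/2}$, take the supremum, and subtract $\frac12[g]$, which is finite because $g$ is Lipschitz. ∎

**Lemma 4.2.** *Let $a$ and $b$ be bounded measurable functions on $Q\times Q$. Put $J(a)=2\|a\|_p^{2-p}a^{p-1}$, with $J(a)=0$ if $\|a\|_p=0$. Then*

$$\|a+b\|_p^2\le\|a\|_p^2+\int J(a)\,b\,d\lambda+(p-1)\|b\|_p^2 .$$

*Proof.* Since $p$ is even, $F(\tau)=\|a+\tau b\|_p^p$ is a polynomial in $\tau\in\mathbb R$. Let $\varphi=F^{2/p}$. If $F$ has no real zero, then $2/p\le1$ and Hölder's inequality give

$$\varphi''\le\frac2pF^{2/p-1}F''=2(p-1)\,\|a+\tau b\|_p^{2-p}\int(a+\tau b)^{p-2}b^2\,d\lambda\le2(p-1)\|b\|_p^2 .$$

If $F(\tau_0)=0$, then $\varphi(\tau)=(\tau-\tau_0)^2\|b\|_p^2$, and the same bound on $\varphi''$ holds. In both cases $\varphi'(0)=\int J(a)\,b\,d\lambda$, and Taylor's formula for $\varphi(1)$ gives the result. ∎

### Proofs of the Results of Sections 2 and 3

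*Proof of Lemma 2.1.* Put $\gamma=\big(\alpha-m(\mathbf x),\,h(\beta-D_m(\mathbf x))^T\big)^T$. Terms with $|U_i|>r$ have weight zero, so (1.1) equals $\sum_i\{\eta_i-\gamma^Tz(U_i)\}^2K(H^{-1}U_i)$. The normal equations are $S_n(H^{-1})\gamma=h^2T_n(H^{-1})$, and at their solution $R_n(H)=h^{-2}\mathbf e_1^T\gamma$. ∎

*Proof of Lemma 3.1.* Let $L$ be a Lipschitz constant of $K$. The $i$th term $g_i$ of $G$ has Lipschitz constant at most $Lr(|w_i|+\mathrm E|w_i|)$. Thus the functions $b_i=\Delta g_i$ are independent, have mean zero at each point, and satisfy $\mathrm E\|b_i\|_p^2\le4L^2r^2\,\mathrm Ew_1^2$.

Apply Lemma 4.2 with $a=b_1+\dots+b_{i-1}$ and $b=b_i$. The integral term has expectation zero by independence and Fubini's theorem, which applies because $\int|J(a)b|\,d\lambda\le2\|a\|_p\|b\|_p$. Summing over $i$ gives

$$\mathrm E\|\Delta G\|_p^2\le(p-1)\sum_{i=1}^n\mathrm E\|b_i\|_p^2\le4(p-1)L^2r^2\,n\,\mathrm Ew_1^2 .$$

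Lemma 4.1 turns this into the required bound for $\mathrm E[G]^2$. Finally, $\sup_Q|G|\le|G(0)|+\ell^{1/2}[G]$, and $\mathrm E\,G(0)^2=K(0)^2\,n\operatorname{Var}(w_1)$. ∎

*Proof of Theorem 3.1.* The density of $U_1$ is $h^df(\mathbf x+hu)$, and $nh^{d+4}=1$. Hence, for bounded measurable $\psi$,

$$nh^4\,\mathrm E\psi(U_1)=\int\psi(u)f(\mathbf x+hu)\,du.\tag{4.1}$$

Let $q(u)=\frac12u^T\mathscr H_m(\mathbf x)u$. By (F), (M.1) and (M.2), uniformly in $|u|\le r$,

$$\begin{aligned}
f(\mathbf x+hu)&\to f(\mathbf x), & h^{-2}\,\mathrm E(\eta_1\mid U_1=u)&\to q(u),\\
\mathrm E(\eta_1^2\mid U_1=u)&\to\sigma^2(\mathbf x), & \mathrm E(|\eta_1|^3\mid U_1=u)&=O(1).
\end{aligned}\tag{4.2}$$

Each moment below is obtained by conditioning on $U_1$ and using (4.1) and (4.2). Here $K$ and $z$ are bounded, and $z$ vanishes for $|u|>r$.

*Step 1: convergence of $S_n$.* Uniformly in $\theta\in Q$,

$$\mathrm ES_n(\theta)\to S(\theta):=f(\mathbf x)\int K(\theta u)\,z(u)z(u)^T\,du .$$

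The $(j,k)$ entry of $S_n$ has weights $w_i=h^4z_j(U_i)z_k(U_i)$, for which $n\mathrm Ew_1^2=O(h^4)$. By Lemma 3.1, $S_n\to S$ in probability in $\mathscr C(Q)$.

*Step 2: convergence of $T_n$.* Uniformly in $\theta\in Q$,

$$\mathrm ET_n(\theta)\to f(\mathbf x)\int K(\theta u)\,z(u)\,q(u)\,du.\tag{4.3}$$

The $j$th entry of $T_n$ has weights $w_i=h^2z_j(U_i)\eta_i$, for which

$$n\mathrm Ew_1^2=O(1),\qquad n\mathrm E|w_1|^3=O(h^2).\tag{4.4}$$

The sets $\{g:\|g\|_*\le M\}$ are compact in $\mathscr C(Q)$ by the Arzelà–Ascoli theorem. So Lemma 3.1, the first bound in (4.4) and Markov's inequality show that $T_n-\mathrm ET_n$ is tight. Moreover,

$$\operatorname{Cov}(T_n(\theta),T_n(\theta'))\to\sigma^2(\mathbf x)f(\mathbf x)\int K(\theta u)K(\theta'u)\,z(u)z(u)^T\,du,\tag{4.5}$$

since the centering contributes only $-n^{-1}\mathrm ET_n(\theta)\,\mathrm ET_n(\theta')^T\to0$. The second bound in (4.4) gives Lyapunov's condition for the finite-dimensional distributions. Prokhorov's criterion and (4.3) now give $T_n\Rightarrow T$ in $\mathscr C(Q)$, where $T$ is Gaussian with mean and covariance equal to the limits in (4.3) and (4.5).

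*Step 3: conclusion.* For $H\in\mathfrak H$, the indicator in $z(u)$ equals one wherever $K(H^{-1}u)\ne0$. The substitution $u=Hv$ and (K) therefore give

$$S(H^{-1})=f(\mathbf x)\,|\det H|\begin{bmatrix}1&0\\0&\mu_2HH^T\end{bmatrix}.$$

These matrices have uniformly bounded inverses on the compact set $\mathfrak H$. It follows from Step 1 that, with probability tending to one, $S_n(H^{-1})$ is nonsingular for all $H\in\mathfrak H$. It also follows that the map $(S_n,T_n)\mapsto R_n\in\mathscr C(\mathfrak H)$ given by (2.1) is continuous at every pair whose first component is $S$. By Slutsky's lemma, $(S_n,T_n)\Rightarrow(S,T)$. The continuous mapping theorem yields $R_n\Rightarrow R$, where

$$R(H)=\mathbf e_1^TS(H^{-1})^{-1}T(H^{-1})=\frac{\mathbf e_1^T\,T(H^{-1})}{f(\mathbf x)\,|\det H|}.$$

This process is continuous and Gaussian. The $(1,1)$ entry of (4.5) gives the stated covariance, and (4.3) gives

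$$\mathrm ER(H)=\int K(v)\,q(Hv)\,dv=\frac{\mu_2}{2}\operatorname{trace}\{H^T\mathscr H_m(\mathbf x)H\}.\qquad∎$$

*Proof of Corollary 3.1.* By Slutsky's lemma, $(R_n,\hat H_n)\Rightarrow(R,H^*)$. Apply the maps $(g,H)\mapsto g(H)-g(H^*)$ and $(g,H)\mapsto g(H)$, both of which are continuous on $\mathscr C(\mathfrak H)\times\mathfrak H$. ∎
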